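# Three Assignments Whose Symmetry Proofs Need Non-Hyperarithmetical Assertions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hoare logic of Mehta and Hsu, assertions are group actions and triples express symmetry properties. Its authors leave open whether the logic is complete, and whether its weakest pre-conditions extend to sequential composition. We prove lower bounds for both questions, for the published proof rules. When arbitrary actions are allowed as assertions, derivability is $\Sigma^1_1$-complete, already for valid triples about three assignments over integer arithmetic with conditional expressions. Some of these triples have a proof, but none with hyperarithmetical assertions. For linear programs in two variables, validity is decidable, yet derivability is undecidable in every assertion language containing the linear assertions, and linear proofs have no computable size bound. Finally, deciding whether a sign flip can be pulled back through a straight-line polynomial program, one assignment at a time, is equivalent to true arithmetic.

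## 1 Introduction

A compositional proof needs an assertion at every semicolon. In ordinary Hoare logic these assertions are of limited complexity: for while-programs over the integers with arithmetical specifications, first-order arithmetic always supplies them [4]. In this work, we ask how complex the assertions in a proof of a *symmetry property* must be.

A symmetry property says that transforming the input of a program transforms its output in a prescribed way. A proof of such a property carries a group action through the program, so each intermediate assertion is a family of permutations of the state space. Finding these permutations is the main obstacle to automation.

**Prior work.** Mehta and Hsu [11] introduced a Hoare logic for such proofs and showed that it is sound. For a single assignment they construct weakest pre-conditions and, in the injective case, strongest post-conditions. Their verifier relies on annotations at non-injective assignments, and their synthesizer treats one assignment at a time. They leave open whether weakest pre-conditions extend to sequential composition, and whether the logic is complete. We know of no earlier lower bounds for this logic.

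**Our work.** A two-line example shows that the logic is incomplete. The harder question is how much better automation or a richer assertion language could achieve. We show that intermediate assertions can be forced to be automorphisms of structures hidden in the program. As a result, provability is far more complex than validity, even when the specification only involves the two-element group $S_2$.

**Outline.** We give an overview in Section 2 and recall the logic in Section 3. Our contributions are the following.

1. With arbitrary assertions, derivability of straight-line triples is $\Sigma^1_1$-complete, and three assignments suffice for hardness. Hyperarithmetical assertions do not capture all derivable triples, and we determine exactly which oracles do (Section 4.2).
2. For three linear assignments to two variables, derivability is undecidable in every assertion language containing the linear ones. Linear proofs have no computable size bound (Section 4.3).
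3. Pulling a sign flip back through a straight-line polynomial program, assignment by assignment, is equivalent to true arithmetic (Section 5).
4. With one terminating loop and an integer square root operation, $\Sigma^1_1$-hardness holds with or without the product rules (Section 6).

Sections 7 and 8 discuss related work and open questions. Proofs are in the appendices.

## 2 Technical Overview

**A Warm-up Example.** The program $x:=0;\ y:=0$ gives the same output if we swap $x$ and $y$ in its input. To prove this, we need a permutation of states at the semicolon that describes the effect of the swap. There is none. The first assignment merges the states $(0,0)$ and $(1,0)$, but it does not merge their swapped versions.

**Matching Fibres.** Write $C\pi$ for the function that applies $\pi$ and then runs $C$. If $\pi$ and $\rho$ are permutations with $C\pi=\rho C$, then $\pi$ maps the fibre $C^{-1}(\sigma)$ onto the fibre $C^{-1}(\rho\sigma)$. Hence $\rho$ preserves fibre sizes. A chain of such equations, one for each assignment, matches up whole trees of predecessors. This is the source of the bounds in Sections 5 and 6.

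**Hiding an Automorphism.** Three assignments only give shallow trees, so Section 4 uses another mechanism. The first assignment has a bipartite graph as its image. The second forces every assignment-by-assignment proof to fix a certain edge $r$. The pre-condition requires $r$ to move.

The only way out is the direct product rule, which treats the two sides of the graph separately and so requires a graph automorphism $w$ that moves $r$. The free product rule can then conjugate a simple symmetry by $w$. The conjugate moves only four states, so $w$ is needed in the proof but does not appear in the specification.

## 3 Symmetry Program Logic

### 3.1 Triples and Rules

We recall the logic of [11]. States form the set $\Sigma=\mathbb Z^{\mathit{Vars}}$, with $\mathit{Vars}$ finite. An *assertion* $(G,a_V)$ is an action of a finitely presented group $G$ on $\mathbb Z^V$, where $V\subseteq\mathit{Vars}$. We say that it *involves* the variables in $V$. It extends to $\Sigma$ by fixing the other variables.

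For a homomorphism $\varphi:G\to H$, the triple $\{(G,a_V)\}\,C\,\{(H,b_W)\}_\varphi$ is *valid* if $C(a_g\sigma)$ and $b_{\varphi(g)}(C\sigma)$ agree on $W$ for all $g$ and $\sigma$. We call the maps $a_g:\Sigma\to\Sigma$ its *input permutations*. We write $[\pi]$ for the action of $S_2$ by an involution $\pi$, and $E_W$ for the trivial group acting on $W$. We omit $\varphi$ when it is the identity or the trivial map.

The following *program rules* apply to the commands that we use.

- **SEM-ASSGN** derives every valid triple about one assignment. It subsumes the rule ASSGN for injective assignments.
- **SEQ** derives $\{A\}\,C_1;C_2\,\{B'\}_{\eta\varphi}$ from $\{A\}\,C_1\,\{B\}_\varphi$ and $\{B\}\,C_2\,\{B'\}_\eta$, provided $B$ involves all variables.
- **WHILE** derives $\{A\}\,\mathbf{while}\ b\ \mathbf{do}\ C\,\{A\}$ from $\{A\}\,C\,\{A\}$, with identity homomorphisms. Here $A$ must involve $b$ and all variables assigned in $C$, and must leave the value of $b$ unchanged.

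The *structural rules* use entailment. We say that $(G,a_V)$ entails $(H,b_W)$ along a homomorphism $\eta$ if $W\subseteq V$ and $a_g\sigma$ agrees with $b_{\eta(g)}\sigma$ on $W$ for all $g,\sigma$.

- **CONST** and **ID** are axioms whose post-conditions involve no variable assigned in the command.
- **LIFT** extends the pre-condition to all variables.
- **CONS-1** replaces the post-condition by one that it entails. **CONS-2** replaces the pre-condition by one on the same variables that entails it.
- **DIR-PROD** takes two triples with the same pre-condition and command, whose post-conditions involve disjoint variables. It forms the direct product of the post-conditions.
- **FREE-PROD** takes two triples about the same command, whose assertions involve all variables. It forms the free products of the pre-conditions and of the post-conditions.

These rules are sound [11].

*Linear* expressions use integer constants, $+$, $-$, multiplication and remainder by constants, comparisons, Boolean connectives, and conditionals $e_1\,?\,e_2:e_3$. *Arithmetic* expressions also allow general multiplication. An assertion is linear, arithmetic, $X$-computable or hyperarithmetical if the action of each generator is. Unless we say otherwise, *derivable* allows arbitrary assertions.

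### 3.2 What Derivations Preserve

Structural rules can occur anywhere in a derivation, so we first show how to look past them. Let $U$ be a set of variables. An occurrence of a triple in a derivation is *$U$-basic* if its post-condition involves all of $U$, and it is concluded either by a program rule or by DIR-PROD with both factors meeting $U$.

**Lemma 3.1.** *Suppose $C$ assigns some variable in $U$. In any derivation, consider a triple about $C$ whose post-condition involves all of $U$. Its input permutations lie in the group generated by those of the $U$-basic triples about $C$ in that derivation.*

A permutation $\pi$ *preserves the kernel* of $C$ if $C\sigma=C\sigma'\iff C\pi\sigma=C\pi\sigma'$. Such permutations form a group.

**Lemma 3.2.** *Let $C$ be a sequence of assignments, bracketed in any way. Suppose a triple about $C$ is derivable, and its post-condition involves the variable assigned last. Then its input permutations preserve the kernel of every proper prefix of $C$.*

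In particular, the warm-up property is not derivable.

### 3.3 Facts from Computability

A *tree* is a nonempty prefix-closed subset of $\mathbb N^{<\omega}$, and a *path* is always infinite. We use three standard facts.

- **(F1)** From an index for a recursively enumerable set $S\subseteq\mathbb N^d$, one can compute an integer polynomial $P$ with $a\in S\iff\exists n\in\mathbb N^e.\ P(a,n)=0$. The same holds over $\mathbb Z$ [9].
- **(F2)** Having a path is a $\Sigma^1_1$-complete property of computable trees. Some computable tree has a path but no hyperarithmetical path. Kleene's $\mathcal O$ computes a path through every computable tree that has one [15, Ch. 16].
- **(F3)** Consider two-counter machines started with zero counters. No decidable set contains all those that accept and none of those that reject [12, 15].

## 4 Programs with Three Assignments

### 4.1 From Relations to Triples

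Let the variables be $x=(x_1,\dots,x_k)$ and $y$. Let $R\subseteq\mathbb Z^k\times\mathbb N$ be defined by a Boolean expression, with *rows* $R_x=\{y:(x,y)\in R\}$. Fix a set $M=\{p,q,r\}\subseteq R$ of three states with distinct $x$-parts, such that $(x_q,y_r)\notin R$. Put
$$m^-=(x_m,-2)\ \text{ for } m\in M,\qquad u=(x_r,-3),\qquad u'=(x_q,y_r).$$
Our program consists of the following assignments:
$$
\begin{aligned}
c_1:&\quad y:=\begin{cases}y&\text{if }(x,y)\in R\\ y_m&\text{if }(x,y)=m^-,\ m\in M\\ -1&\text{otherwise}\end{cases}\\
c_2:&\quad y:=\begin{cases}y_r&\text{if }(x,y)=u\\ -3&\text{if }(x,y)=u'\\ y&\text{otherwise}\end{cases}\\
c_3:&\quad y:=0 .
\end{aligned}
$$
Let $\alpha=(r\ \,p)(r^-\ p^-)$, a product of two transpositions of states. We study the triple
$$\Theta_R\ =\ \{[\alpha]\}\ \ (c_1;c_2);c_3\ \ \{E_{\{y\}}\}.$$
It is always valid, since the final value of $y$ is $0$. The logic has no associativity rule, and Remark B.1 shows that adding one would change nothing.

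A permutation of $\Sigma$ is *rectangular* if it is a product of permutations of $\mathbb Z^V$ and $\mathbb Z^W$, for some partition of the variables into nonempty sets $V,W$. A *witness* is a rectangular permutation that preserves $R$ and $M$ and moves $r$.

**Lemma 4.1.**

*(a) Every derivation of $\Theta_R$ contains a triple $\{(G,a)\}\,c_1;c_2\,\{(H,b)\}_\varphi$ such that $b_{\varphi(g)}$ is a witness for some generator $g$.*

*(b) Let $w=w_x\times w_y$ be an involution that preserves $R$, swaps $q$ with $r$, and fixes $p$. Suppose $w_y$ fixes all negative integers. Then $\Theta_R$ has a derivation in which every generator acts by a composition of $w_x$, $w_y$ and transpositions of states.*

### 4.2 Arbitrary Assertions

We can choose $R$ so that witnesses correspond to paths through a given tree.

**Theorem 4.2.** *From a computable tree $T$ one can compute a triple $\Theta_R$, written with arithmetic expressions, with the following property. For every oracle $X$, the triple has a derivation with $X$-computable assertions if and only if $X$ computes a path through $T$.*

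Conversely, derivations can themselves be viewed as paths through computable trees. So the lower bound is exact.

**Corollary 4.3.** *Consider triples about straight-line programs in which the program, pre-condition and post-condition are arithmetic.*

1. *The set of derivable triples is $\Sigma^1_1$-complete.*
2. *Some derivable triple about three assignments has no derivation with hyperarithmetical assertions.*
3. *The $X$-computable assertions suffice for all derivable triples if and only if $X$ computes a path through every computable tree that has one. In particular, $X=\mathcal O$ suffices.*

By comparison, the validity of such a triple is a $\Pi^0_1$ statement.

### 4.3 Linear Assertions

For linear straight-line programs and linear specifications, validity is decidable: there is one Presburger sentence to check for each generator. Proof search remains impossible. We measure a derivation by its number of symbols, with integers in binary and with actions and homomorphisms written out on generators.

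**Theorem 4.4.** *Consider the triples $\Theta_R$ with two variables and linear expressions.*

1. *No decidable set contains all those with a linear derivation and none of the underivable ones. Hence derivability is undecidable for every class of assertions that contains the linear ones.*
2. *No computable function of the triple bounds the size of its smallest linear derivation, over the triples that have one.*

Thus no algorithm can always decide whether the annotations required by the verifier of [11] exist, if annotations are allowed to use all the rules of the logic.

## 5 Weakest Pre-Conditions for Sequential Composition

The weakest faithful pre-condition of [11] is the group
$$\mathsf G^*(K,C)=\{\pi\in\mathrm{Sym}(\Sigma): C\pi=\rho C\text{ for some }\rho\in K\},$$
where $K$ is the group of permutations given by the post-condition. The natural transformer for $C_1;C_2$ is $\mathsf G^*(\mathsf G^*(K,C_2),C_1)$.

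**Definition 5.1.** A permutation $\rho$ *lifts stepwise* through $c_1;\dots;c_m$ if there are permutations $\pi_0,\dots,\pi_m=\rho$ with $c_j\pi_{j-1}=\pi_jc_j$ for all $j$.

The iterated transformer consists exactly of the permutations $\pi_0$ obtained in this way from elements of $K$. Let $\nu$ be the involution of $\Sigma$ that negates the variable $s$.

**Theorem 5.2.** *From a sentence $\chi$ of first-order arithmetic one can compute a straight-line program $C$ with polynomial assignments, which keeps $s$ and sets every other variable to $0$. For every bracketing of $C$, the following are equivalent.*

1. *The sentence $\chi$ is true.*
2. *The permutation $\nu$ lifts stepwise through $C$.*
3. *Some triple $\{A\}\,C\,\{[\nu]\}_\varphi$ with $\varphi$ onto $S_2$ is derivable.*

*Moreover, deciding whether $\nu$ lifts stepwise through a given straight-line polynomial program is many-one equivalent to true arithmetic.*

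Each of these programs commutes with $\nu$, so $\nu$ always belongs to the true weakest pre-condition. The iterated transformer can therefore lose the symmetry entirely. By item 3, no other transformer whose output is provable in the logic does better on these programs.

## 6 Loop Invariants

The derivations in Section 4 use both product rules. Removing these rules does not lower the complexity once loops are allowed.

**Theorem 6.1.** *Allow arithmetic expressions and the integer square root. From a computable tree $T$ one can compute a valid triple with pre-condition group $S_2$, about a two-variable program with one loop that terminates from every state, such that:*

1. *if $T$ has a path, the triple is derivable using only SEM-ASSGN, SEQ, WHILE and CONS-1;*
2. *if $T$ has no path, the triple is not derivable in the full logic.*

## 7 Related Work

**Completeness of Hoare Logics.** Cook [4] proved completeness relative to an expressive assertion language, and Wand [17] showed that it can fail without expressiveness. Countable nondeterminism is a known reason to need assertions beyond first-order arithmetic [1]. Our programs are deterministic and terminating. For relational logics, Nagasamudram and Naumann [14] study which proofs can be expressed using lockstep rules. Our bounds in Sections 4 and 5 arise without any control flow.

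**Logics for Geometric Properties.** Mehta, Gode and Hsu [10] use differential forms as assertions and obtain completeness for loop-free commands. A differential form has a unique pullback along a smooth map. A group action may have many lifts or none, and our bounds come from the choice between them.

**Isomorphism Problems.** Morozov [13] coded paths through a tree as automorphisms of a computable structure; see [7, Theorem 3.1]. We use his idea in the parity form found in Turetsky [16], which resembles the gadgets of Cai, Fürer and Immerman [2].

Isomorphism of automatic successor trees is $\Sigma^1_1$-complete [6]. Kuske, Liu and Lohrey [8] showed that it climbs the arithmetical hierarchy for trees of finite height. Section 5 follows their use of Diophantine equations and infinite multiplicities, and our upper bound there adapts their Proposition 7. The encoding of counter machines in Theorem 4.4 goes back to Conway [3]. Our contribution is to force these structures into every derivation of a symmetry triple.

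## 8 Conclusion

The logic is complete for one assignment, by SEM-ASSGN. With three assignments and arbitrary assertions, its derivability problem already has the full complexity $\Sigma^1_1$. Two directions remain open.

**Smaller fragments.** We do not know the exact complexity for two assignments, or for linear programs with arbitrary assertions. We also do not know whether derivability is decidable when programs and assertions are polynomial and have no conditional expressions.

**Other proof rules.** Our bounds concern the rules of [11], and our hard programs contain assignments that do not affect the final result. A logic that can restrict attention to reachable states, or remember the input, may avoid these bounds. Our results show that enriching the assertion language alone does not.

## A Proofs for Section 3

**Proof of Lemma 3.1.** We use induction on the derivation. There is nothing to prove for a $U$-basic triple, and CONST and ID cannot conclude a triple of the stated kind.

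Suppose the last rule is LIFT, CONS-1, CONS-2, or DIR-PROD with $U$ inside one factor. Then some premise is of the stated kind, and its input permutations include those of the conclusion. For FREE-PROD both premises are of the stated kind, and their input permutations generate those of the conclusion. ∎

**Proof of Lemma 3.2.** We use induction on the length of $C$, and length one is trivial. Apply Lemma 3.1 with $U$ consisting of the variable assigned last. We may then assume that the triple is concluded by SEQ, with $C=C_1;C_2$.

Let $\pi$ be an input permutation. The post-condition of the first premise involves all variables, so by induction $\pi$ preserves the kernels of the proper prefixes of $C_1$. By soundness, $C_1\pi=\mu C_1$ for an input permutation $\mu$ of the second premise. Hence $\pi$ preserves the kernel of $C_1$. For a proper prefix $C'$ of $C_2$, the map $\mu$ preserves the kernel of $C'$ by induction, so $\pi$ preserves the kernel of $C_1;C'$. ∎

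## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Let $D=c_1;c_2$. The image of $c_1$ is $I=R\cup(\mathbb Z^k\times\{-1\})$. The fibres of $c_1$ have one element over $R\setminus M$, two elements over $M$, and infinitely many over $I\setminus R$.

The assignment $c_2$ moves only $u$ and $u'$, which lie outside $I$. It sends them to $r$ and $u''=(x_q,-3)$ respectively. Thus $D$ and $c_1$ compute the same function, and $r$ is the only state in $I$ with two $c_2$-preimages.

**(a)** Suppose a derivation contains no such triple. Let $K$ be the group of permutations that preserve the fibre $D^{-1}(r)=\{r,r^-\}$. If $D\pi=\rho D$ for permutations $\pi,\rho$, then $\rho$ preserves fibre sizes, and hence preserves $I$, $R$ and $M$. Moreover, $\pi\in K$ if and only if $\rho$ fixes $r$.

Consider a $\mathit{Vars}$-basic triple about $D$ and a generator $g$ of its pre-condition. Put $\pi=a_g$ and $\rho=b_{\varphi(g)}$, so that $D\pi=\rho D$ by soundness. There are two cases.

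- The triple comes from DIR-PROD. Then $\rho$ is rectangular. It is not a witness, so it fixes $r$.
- The triple comes from SEQ. The second premise gives a permutation $\mu$ with $c_2\mu=\rho c_2$. So $\rho$ preserves the set of states with two $c_2$-preimages. It also preserves $I$, so it fixes $r$.

By Lemma 3.1, every triple about $D$ whose post-condition involves all variables has its input permutations in $K$.

A $\{y\}$-basic triple about $D;c_3$ comes from SEQ, and it shares its pre-condition with such a triple about $D$. Lemma 3.1 now gives $\alpha\in K$. This contradicts $\alpha(r)=p$.

**(b)** We first derive the symmetry $w$. It preserves $R$, sends $m^-$ to $(wm)^-$, and $w_y$ fixes $-1$. Hence $w$ commutes with $c_1$. Since $c_2$ does not change $x$, the following triples are valid:
$$\{[w]\}\,c_1\,\{[w]\},\qquad \{[w]\}\,c_2\,\{[w_x]\}.$$

Let $\theta=(u\ u')$. It fixes $I$ pointwise, so $\theta w\theta\,c_1=c_1w$. Also, $c_2\sigma$ and $\theta\sigma$ have the same $y$-part for every $\sigma$. Hence the $y$-part of $c_2(\theta w\theta\sigma)$ is that of $w\theta\sigma$, which is $w_y$ applied to the $y$-part of $c_2\sigma$. So the following triples are valid too:
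$$\{[w]\}\,c_1\,\{[\theta w\theta]\},\qquad \{[\theta w\theta]\}\,c_2\,\{[w_y]\}.$$
By SEM-ASSGN, SEQ and DIR-PROD, we obtain a triple about $D$ with pre-condition $[w]$ and post-condition $[w_x]\times[w_y]$.

Next let $\kappa=(q\ \,p)(q^-\ p^-)$. It commutes with $c_1$, because it swaps $q$ with $p$ and swaps their fibres. It commutes with $c_2$, because it fixes $u,u',r,u''$. So $\{[\kappa]\}\,D\,\{[\kappa]\}$ is derivable.

By FREE-PROD we obtain a triple about $D$ with pre-condition $[\kappa]*[w]$, whose post-condition involves all variables. Any pre-condition is valid for $c_3$ with post-condition $E_{\{y\}}$. So SEM-ASSGN and SEQ give $\{[\kappa]*[w]\}\,D;c_3\,\{E_{\{y\}}\}$.

Let $g_1,g_2$ generate the two factors of $S_2*S_2$. The element $g_2g_1g_2$ has order two and acts as $w\kappa w=\alpha$. Hence $[\alpha]$ entails $[\kappa]*[w]$, and CONS-2 gives $\Theta_R$. ∎

**Remark B.1.** Suppose the program may be rebracketed freely. In (a) we must also consider a SEQ step that splits after $c_1$. It gives $c_1\pi=\mu c_1$, where $\mu$ is an input permutation of a triple about $c_2;c_3$ whose post-condition involves $y$. By Lemma 3.2, $\mu$ preserves $\{r,u,u',u''\}$, the union of the non-singleton fibres of $c_2$. It also preserves $I$. So it fixes $r$, and again $\pi\in K$.

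### B.2 Proof of Theorem 4.2

**A family of finite sets.** Let $\#s\in\mathbb N$ be a computable injective code for the nodes $s\in T$, and let $\varepsilon$ be the root. Allocate the following disjoint subsets of $\mathbb N$ computably:

- for each $s\in T$, an interval $B_s$ of $\#s+3$ numbers, called a *block*, whose first two elements are $s^0$ and $s^1$;
- for each $s\in T$ and each finite set $F$ of children of $s$, a number $v_{s,F}$;
- one further number $o$.

Let $[t\in F]$ be $1$ if $t\in F$ and $0$ otherwise. Let $\mathcal E$ consist of:

- all the blocks;
- the pairs $\{v_{s,F},\,s^{|F|\bmod 2}\}$;
- the pairs $\{v_{s,F},\,t^{[t\in F]}\}$, for each child $t$ of $s$;
- the singletons $\{\varepsilon^0\}$, $\{\varepsilon^1\}$ and $\{o\}$.

*Claim 1. Every path computes an involution $\gamma$ of $\mathbb Z$ that preserves $\mathcal E$, swaps $\varepsilon^0$ with $\varepsilon^1$, and fixes $o$ and all negative integers.*

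For each $s$ on the path, with successor $s^+$, swap $s^0$ with $s^1$ and swap each $v_{s,F}$ with $v_{s,F\triangle\{s^+\}}$. Fix everything else. This change to $F$ flips its parity and the membership of $s^+$, and no other membership. A node off the path has no child on it. So $\mathcal E$ is preserved.

*Claim 2. A permutation $\gamma$ of $\mathbb Z$ that preserves $\mathcal E$ and sends $\varepsilon^0$ to $\varepsilon^1$ computes a path.*

The blocks have distinct sizes, all at least three, so $\gamma$ preserves each block. Suppose $\gamma(s^0)=s^1$. Then $\gamma(v_{s,\emptyset})$ is paired with $s^1$. So it is either $v_{s,F}$ with $|F|$ odd, or some $v_{s',F}$ with $s'$ the parent of $s$. The second case is impossible, since $v_{s',F}$ is paired with an element of $B_{s'}$ and $v_{s,\emptyset}$ is not.

Choose $t\in F$. The number $v_{s,\emptyset}$ is paired with $t^0$, and the only element of $B_t$ paired with $v_{s,F}$ is $t^1$. Hence $\gamma(t^0)=t^1$. Repeatedly searching for such a child gives a path.

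**The relation.** Every member of $\mathcal E$ has the form $\{n_1\}\cup[n_2,n_3]$. By (F1), there is a polynomial $P(n_1,\dots,n_k)$, not depending on $n_k$, such that
$$\{n_1\}\cup[n_2,n_3]\in\mathcal E\iff\exists n_4,\dots,n_k\in\mathbb N.\ P(n)=0.$$
If $x$ has no zero coordinate, put $n_i=|x_i|-1$, and let $R_x=\{n_1\}\cup[n_2,n_3]$ when $P(n)=0$. Let $R_{(0,\dots,0)}=\{\varepsilon^1\}$, and let all other rows be empty.

Then $R$ is defined by an arithmetic expression. Its nonempty rows are exactly the members of $\mathcal E$, and each occurs infinitely often. Search for $x_q$ and $x_p$ with rows $\{\varepsilon^0\}$ and $\{o\}$, and put
$$p=(x_p,o),\qquad q=(x_q,\varepsilon^0),\qquad r=((0,\dots,0),\varepsilon^1).$$
These states meet the conditions of Section 4.1.

**From a path to a derivation.** Take $w_y=\gamma$ from Claim 1. Let $w_x$ swap $x_q$ with $x_r$, and fix $x_p$ and every $x$ with an empty row. Among the remaining tuples, in a fixed computable order, send the $j$-th tuple with row $e$ to the $j$-th tuple with row $\gamma(e)$. Then $w_x$ is an involution computable from $\gamma$, and $R_{w_x(x)}=\gamma(R_x)$. Lemma 4.1(b) gives a derivation whose assertions are computable from the path.

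**From a derivation to a path.** By Lemma 4.1(a), a derivation with $X$-computable assertions gives an $X$-computable witness $\rho$. Let $V,W$ be its partition of the variables, with $y\in V$.

Suppose $V$ contains some $x_i$. Then $r$ is the only element of $R$ with its $V$-part. In contrast, each of $p$ and $q$ shares its $V$-part with another element of $R$, obtained by negating a coordinate in $W$. The map $\rho$ respects this distinction and permutes $M$. So it fixes $r$, a contradiction.

Hence $V=\{y\}$ and $\rho=\rho_x\times\gamma$. The map $\gamma$ sends rows to rows, so it preserves $\mathcal E$. Since $\rho(r)\in\{p,q\}$ and $o$ lies in no block, we have $\gamma(\varepsilon^1)=\varepsilon^0$. Claim 2 applied to $\gamma^{-1}$ gives an $X$-computable path. ∎

### B.3 Proof of Corollary 4.3

The finitely many assertions in a derivation are computable from a single oracle. So the triple in Theorem 4.2 is derivable exactly when $T$ has a path. With (F2), this gives hardness in item 1, all of item 2, and necessity in item 3.

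For the converses, replace each use of ASSGN by SEM-ASSGN. The *skeleton* of a derivation records its rules, commands, variable sets, group presentations and homomorphisms. It is a finite object, and being a well-formed skeleton is recursively enumerable.

The remaining data are finitely many maps on states, one for each generator and its inverse. They must be mutually inverse, satisfy the relations and the side conditions of the rules, and give the specified pre- and post-condition. Each condition is a family of equations quantified universally over states and words.

So the derivations with a given skeleton form a $\Pi^0_1$ subset of Baire space, that is, the set of paths through a computable tree. This gives membership in $\Sigma^1_1$ and sufficiency in item 3. ∎

### B.4 Proof of Theorem 4.4

Take a two-counter machine with labels $0,\dots,L-1$. Label $0$ is initial and non-halting, and there are two halting labels, accept and reject.

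Write each $n\ge L$ as $Lj+\ell$, with $j\ge1$ and $0\le\ell<L$. View $n$ as the configuration with label $\ell$ whose counters are the exponents of $2$ and $3$ in $j$. For non-halting $\ell$, put
$$f(n)=L\cdot5\lambda j+\ell',$$
where $\ell'$ is the next label and $\lambda\in\{1,2,3,\tfrac12,\tfrac13\}$ performs the counter update. Both depend only on $n\bmod 6L$, so the graph of $f$ is defined by a linear expression. The factor $5$ ensures that $f(n)>n$.

Define $R\subseteq\mathbb Z\times\mathbb N$ by the following rows, all other rows being empty:

- $R_n=\{n,f(n)\}$ for non-halting $n\ge L$;
- $R_n=\{n\}$ for rejecting $n=Lj+\ell\ge L$ with $7\nmid j$;
- $R_0=\{0\}$.

Put $p=(0,0)$, $q=(7L,7L)$ and $r=(L,L)$. These states meet the conditions of Section 4.1.

Suppose the machine halts. Then the $f$-orbit of $L$ ends at a halting number $h$. Let $Z$ be the set of numbers whose orbits end at $h$. It is finite because $f(n)>n$.

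For $n=Lj+\ell$, write $n'=7Lj+\ell$. We have $f(n')=f(n)'$, and $f$ preserves the exponent of $7$ in $j$. So $Z'=\{n':n\in Z\}$ is the set of numbers whose orbits end at $h'$, and it is disjoint from $Z$.

*The machine accepts.* Let $w_x=w_y$ swap $n$ with $n'$ for each $n\in Z$. The rows $R_h$ and $R_{h'}$ are both empty, and rows indexed outside $Z\cup Z'$ contain no element of $Z\cup Z'$. So $w$ satisfies the hypotheses of Lemma 4.1(b). The maps $w_x$ and $w_y$ have finite support, so the resulting derivation is linear.

*The machine rejects.* There are only two variables. So a witness is a side-preserving automorphism of the bipartite graph $R$ that sends the edge $r$ to $p$ or $q$. It cannot send $r$ to $p$, since their rows have sizes two and one. It cannot send $r$ to $q$, since the component of $r$ contains the one-element row $R_h$ and the component of $q$ contains no one-element row. By Lemma 4.1(a), $\Theta_R$ is not derivable.

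Item 1 now follows from (F3).

For item 2, suppose $N$ is a computable size bound. If the machine accepts, Lemma 4.1(a) gives a witness that is a composition of at most $N$ maps or their inverses, each written with at most $N$ symbols of linear expressions. There are finitely many such compositions. Being a witness is a sentence of Presburger arithmetic, so it can be decided for each of them [5]. If the machine rejects, there is no witness at all. This separates accepting from rejecting machines, contradicting (F3). ∎

## C Proof of Theorem 5.2

**A forest for the sentence.** By prenexing and adding dummy quantifiers, write $\chi=\chi_0$, where $\chi_k$ is a computable predicate and
$$\chi_j(n_1,\dots,n_j)\ \equiv\ \exists n_{j+1}\in\mathbb N.\ \neg\chi_{j+1}(n_1,\dots,n_{j+1})\qquad(j<k).$$
Consider the forest of integer tuples $(s,x_1,\dots,x_j)$ with $0\le j\le k$, ordered by extension. Fix a computable map $d:\mathbb Z\to\mathbb N\cup\{\top\}$ that takes every value infinitely often.

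Label each node by a tuple or a Boolean constant. The root $(s)$ gets the empty tuple if $s>0$, and *true* otherwise. A child with last entry $x$ gets *true* if $d(x)=\top$. Otherwise it gets its parent's tuple extended by $d(x)$, or the negation of its parent's constant.

The *value* of a node is its constant, or the truth value of $\chi_j$ at its tuple. The set $S$ of true leaves is computable.

Every inner node has infinitely many true children. It has infinitely many false children if it is true, and none if it is false. By induction on height, two nodes at the same depth have equal values exactly when their subtrees are isomorphic by a map respecting $S$.

Consequently, if some automorphism of the forest preserves $S$ and negates $s$, then $\chi$ is true. Conversely, if $\chi$ is true, there is such an automorphism $\tau$ that is an involution and fixes the tree at $s=0$ pointwise.

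**The program.** Write $v=(s,x_1,\dots,x_k)$ and $y=(y_1,\dots,y_n)$. By (F1), choose a polynomial $P_0(v,y_1,\dots,y_{n-2})$ that has an integer zero exactly when $v\in S$. Put $P=2(P_0^2+y_n^2)$. Then $P(v,\cdot)$ has infinitely many zeros if $v\in S$ and none otherwise, and it is always nonzero infinitely often.

Choose an injective polynomial map $J:\mathbb Z^n\to\mathbb Z$. One is obtained by composing the injections $a\mapsto 2a^2+a$ from $\mathbb Z$ to $\mathbb N$ and $(a,b)\mapsto(a+b)^2+a$ from $\mathbb N^2$ to $\mathbb N$. The program $C$ is
$$z:=z\cdot P(v,y);\quad z:=0;\quad y_1:=J(y);\quad y_n:=0;\ \dots;\ y_1:=0;\quad x_k:=0;\ \dots;\ x_1:=0 .$$

**Each of (2) and (3) implies (1).** In both cases there is a permutation $\pi$ with $C\pi=\nu C$ that preserves the kernel of every prefix. For (2), take $\pi_0$. For (3), take the input permutation of an element that $\varphi$ sends to the generator, and use Lemma 3.2.

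A state lies in an infinite fibre of the first assignment exactly when $P$ vanishes at it. So $\pi$ preserves the zero set of $P$.

The prefixes ending at $y_1:=0,\ x_k:=0,\dots,x_1:=0$ identify exactly the states with equal $(s,x_1,\dots,x_j)$, for $j=k,\dots,0$ respectively. So $\pi$ induces an automorphism of the forest that negates $s$. It preserves $S$, since a leaf is in $S$ exactly when some state over it is a zero of $P$. Hence $\chi$ is true.

**(1) implies (2) and (3).** We give an involution at each program point, such that each assignment intertwines its two neighbours and the last involution is $\nu$. This proves (2), and (3) follows by SEM-ASSGN and SEQ.

Choose bijections $\beta_v$ of $\mathbb Z^n$ that carry the zeros of $P(v,\cdot)$ onto those of $P(\tau v,\cdot)$. Require $\beta_{\tau v}=\beta_v^{-1}$, and $\beta_v=\mathrm{id}$ if $\tau v=v$.

The numbers $P(v,y)$ and $P(\tau v,\beta_vy)$ are even, and they are both zero or both nonzero. In particular each has infinitely many non-multiples. So there is a bijection $h_{v,y}$ of $\mathbb Z$ with
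$$h_{v,y}\bigl(z\cdot P(v,y)\bigr)=z\cdot P(\tau v,\beta_vy)\qquad\text{for all }z.$$
Choose these so that $h_{\tau v,\beta_vy}=h_{v,y}^{-1}$, with the identity when $\tau v=v$. The involutions are as follows.

- At the start, and again after $z:=0$, send $(v,y,z)$ to $(\tau v,\beta_vy,z)$.
- After the first assignment, send $(v,y,z)$ to $(\tau v,\beta_vy,h_{v,y}(z))$.
- After $y_1:=J(y)$ and the resets of $y_n,\dots,y_{i+1}$, where $1\le i\le n$, send $(v,y,z)$ to $(\tau v,y',z)$. If $y_1$ is outside the range of $J$, then $y'=y$. If $y_1=J(a)$, put $a'=\beta_va$ and
$$y'_1=J(a'),\qquad y'_l=y_l-a_l+a'_l\ \ (2\le l\le i),\qquad y'_l=y_l\ \ (l>i).$$
- After $y_1:=0$ and the resets of $x_k,\dots,x_{j+1}$, where $0\le j\le k$, apply $\tau$ to $(s,x_1,\dots,x_j)$ and fix the other variables.

The first assignment intertwines its neighbours by the choice of $h$. So does $y_1:=J(y)$, since $a=y$ on its outputs. Across each reset, the two involutions agree on the other variables and do not read the reset variable when computing them. The later involution also leaves the reset variable unchanged. So every reset intertwines its neighbours.

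**The upper bound.** Given $c_1;\dots;c_m$, let $\sim_0$ relate all states. Put $\sigma\sim_j\sigma'$ if, for every state $\omega$ and every $l\in\mathbb N$, the state $\sigma$ has at least $l$ $c_j$-preimages that are $\sim_{j-1}$-equivalent to $\omega$ exactly when $\sigma'$ does. Arithmetical definitions of these relations can be computed from the program.

We show by induction on $j$ that $\rho$ lifts stepwise through $c_1;\dots;c_j$ if and only if $\sigma\sim_j\rho\sigma$ for all $\sigma$. The case $j=0$ is trivial.

Given a stepwise lift, $\pi_{j-1}$ maps $c_j^{-1}(\sigma)$ bijectively onto $c_j^{-1}(\rho\sigma)$, and by induction it preserves each $\sim_{j-1}$-class. So $\sigma\sim_j\rho\sigma$.

Conversely, choose a class-preserving bijection $c_j^{-1}(\sigma)\to c_j^{-1}(\rho\sigma)$ for each $\sigma$. Their union is a permutation $\pi_{j-1}$ with $c_j\pi_{j-1}=\rho c_j$, and it lifts further by induction.

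Thus stepwise lifting of $\nu$ reduces to the sentence $\forall\sigma.\ \sigma\sim_m\nu\sigma$. ∎

## D Proof of Theorem 6.1

**Two trees.** Let $\Gamma$ be the directed graph on the vertices $s^0,s^1,v_{s,F}$ of Appendix B.2, with edges
$$s^{|F|\bmod2}\to v_{s,F},\qquad v_{s,F}\to t^{[t\in F]}\quad\text{for each child $t$ of $s$}.$$
Give $s^0$ and $s^1$ weight $\#s+2$, and give $v_{s,F}$ weight $1$.

Let $\mathcal U(v)$ be the following unfolding of $\Gamma$ from $v$. Its root has as many leaf children as the weight of $v$. For each edge $v\to v'$, the root also has infinitely many children carrying a copy of $\mathcal U(v')$.

We claim that $\mathcal U(\varepsilon^0)\cong\mathcal U(\varepsilon^1)$ if and only if $T$ has a path. Given a path, the map in Claim 1 is a weight-preserving automorphism of $\Gamma$ that swaps $\varepsilon^0$ and $\varepsilon^1$.

Conversely, if $\mathcal U(s^0)\cong\mathcal U(s^1)$, then $\mathcal U(v_{s,\emptyset})\cong\mathcal U(v_{s,F})$ for some $F$ of odd size. For $t\in F$, counting leaf children gives $\mathcal U(t^0)\cong\mathcal U(t^1)$. Repeating this step gives a path.

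**Encoding the trees.** Let $\langle a,b\rangle=(a+b)^2+a$ on $\mathbb N^2$. With the integer square root, its range and both projections are given by expressions, and likewise for tuples of fixed length.

Rename the vertices computably as pairs $\langle\text{weight},\text{index}\rangle$, which are positive. By (F1) with a dummy variable, choose a polynomial $P(v,v',n)$ that has infinitely many zeros $n\in\mathbb N^l$ if $v\to v'$ is an edge, and none otherwise.

A *code with vertex $v$* is a number $x=1+\langle m,\langle v,n\rangle\rangle$. For such $x$, put $e(x)=m$ if $m$ is a code whose vertex $v_m$ is a positive pair and one of the following holds:

- $v>0$, and $n$ is an $l$-tuple with $P(v_m,v,n)=0$;
- $v=0$, and $n$ is smaller than the first component of $v_m$.

For all other integers put $e(x)=0$. Then $e$ is an expression, and $0\le e(x)<x$ for $x>0$. The iterated $e$-preimages of a code with vertex $v\in\Gamma$ form a copy of $\mathcal U(v)$.

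**The triple.** Let $x_i=1+\langle0,\langle\varepsilon^i,0\rangle\rangle$ for $i=0,1$, so that $e(x_i)=0$. Let $\alpha$ swap the values $x_0$ and $x_1$ of $x$, and fix $b$. Put
$$
\begin{aligned}
C_0&=\bigl(x:=(x=x_0\lor x=x_1)\,?\,x:0;\ \ b:=1\bigr),\\
C_1&=\mathbf{while}\ b\ \mathbf{do}\ \bigl(x:=e(x);\ b:=(x\ne0)\bigr).
\end{aligned}
$$
The loop terminates from every state and ends with $b=0$. So $\{[\alpha]\}\,C_0;C_1\,\{E_{\{b\}}\}$ is valid.

Suppose $T$ has a path. Let $\mu$ be an involution that exchanges the preimage trees of $x_0$ and $x_1$ isomorphically, and fixes all other values of $x$ as well as $b$. The first assignment intertwines $\alpha$ and $\mu$. The other three assignments commute with $\mu$, since $\mu$ commutes with $e$ and fixes $0$. The rules SEM-ASSGN, SEQ, WHILE and CONS-1 now derive the triple.

Conversely, suppose the triple is derivable. Let $K$ be the group of permutations that commute with the loop body and leave $b$ unchanged. Apply Lemma 3.1 with $U=\{b\}$. By the premises of WHILE, every triple about $C_1$ whose post-condition involves $b$ has its input permutations in $K$.

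The permutations $\pi$ such that $C_0\pi=\mu C_0$ for some $\mu\in K$ form a group. It contains the input permutations of every $\{b\}$-basic triple about $C_0;C_1$. By Lemma 3.1 it contains $\alpha$. So some $\mu\in K$ sends $(x_0,1)$ to $(x_1,1)$.

Among states with $b=1$, the predecessors of $(x,1)$ under the loop body, for $x\neq0$, are the states $(x',1)$ with $e(x')=x$. Hence $\mu$ restricts to an isomorphism $\mathcal U(\varepsilon^0)\cong\mathcal U(\varepsilon^1)$, and $T$ has a path. ∎
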